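\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,natbib,palatino}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\SO}{{\sf SO}}
\newcommand{\TV}{{\sf TV}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Manipulation in Thick Tie-Line Markets:\\ Exact Worst-Case Error and Optimal Settlement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinated Transaction Scheduling (CTS) lets financial bidders set the flow between two power systems. Some of them may gain elsewhere by distorting that flow. We determine how much distortion they can cause when the price spread is affine, the clearing curve is announced before bidding, offers may run in both directions, and the other bidders hold forecasts with i.i.d.\ symmetric log-concave errors. The answer is exact in the limit of small position limits, large total liquidity and vanishing fees. If manipulators control at most one third of the liquidity, the worst mean absolute spread over all coarse correlated equilibria is the smallest that \emph{any} mechanism can guarantee, even one to which the other bidders report truthfully. One third is sharp, and we give the worst case in closed form for every share below one half. For every such share, a budget-balanced change of settlement attains the minimax welfare loss.
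\end{abstract}

\section{Introduction}

Two system operators (SOs) who share an interface must fix its flow before they know the real-time prices on either side. Under Tie Optimization (TO), they rely on their own forecasts. Under Coordinated Transaction Scheduling (CTS), they clear offers from financial bidders, who are then paid the realized price spread (see \cite{pike}). Listening to bidders can pay: \cite{potomac} estimated that TO would have raised production costs between New York and New England, largely because of forecast errors. It also carries a risk. A bidder who holds up-to-congestion (UTC) transactions or transmission rights may accept losses in one market to profit in another (see \cite{ledgerwood}). To the SOs, her offer looks like that of a bidder with an unusual forecast. How much damage can such bidders do, and would some other mechanism suffer less?

\cite{ndrio} formulated CTS as a game. They showed that UTC positions can pull the schedule away from the efficient one, and that liquidity governs the effect. In their analysis, offers have one strategic parameter, UTC positions are known, and bidders share one forecast. Their evidence on learning comes from simulation. Related work treats the design of interface markets (\cite{guo}) and virtual bidders with differing beliefs (\cite{mather}). Equilibrium models of manipulation, such as those of \cite{kumar}, \cite{hanson}, \cite{loprete} and \cite{dai}, specify the manipulator's objective and solve the resulting game. Without manipulators, \cite{pesendorfer}, \cite{ostrovsky} and \cite{siga} give conditions under which markets aggregate private information. Ostrovsky's result covers all equilibria of a dynamic market.

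In our setting the efficient flow varies continuously, and no mechanism can undo manipulation completely. The right benchmark comes from robust statistics. \cite{huber} found the smallest bias that a location estimator can guarantee on contaminated data, and showed that the median attains it; see \cite{donoho} and \cite{chen} for general models. \cite{duffie} and \cite{muller} design price indices that resist manipulation. It is also known that a market of risk-neutral traders with limited budgets clears at a quantile of their beliefs (\cite{manski}). CTS would thus roughly compute a median if bidders simply bid their forecasts. But a bidder who knows the prior, or the habits of the manipulators, will generally do something else. We ask what remains of Huber's guarantee when every participant is strategic.

Section \ref{sec:mech} describes the market. It differs from the one in \cite{ndrio} in three ways: the clearing curve is announced before bidding, offers are arbitrary monotone curves, and offers may run in either direction at prices of either sign. The spread is affine. Section \ref{sec:game} introduces profit-seeking \emph{arbitrageurs}, whose forecasts have i.i.d.\ symmetric log-concave errors, and \emph{manipulators}, whose information and motives are arbitrary. It gives an error bound for finite markets.

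Sections \ref{sec:liq} and \ref{sec:settle} concern thick markets, where position limits are small, total liquidity is large and fees vanish. First, we find the exact worst-case mean absolute error of CTS over all coarse correlated equilibria (Theorem \ref{th:exact}). It equals Huber's bound whenever manipulators hold at most one third of the liquidity, and one third cannot be raised. In this range, strategic bidding adds nothing to the worst case, and no other mechanism improves on CTS. The guarantee extends to bandit learners. Second, CTS does not control the welfare loss, because rare large errors can survive in a coarse correlated equilibrium. Settling at a power of the spread repairs this and attains the minimax welfare loss for every share below one half, with the SOs financially neutral (Theorem \ref{th:power}). Third, for any forecast model with monotone likelihood ratios, we bound the error by the modulus of continuity that limits all mechanisms (Theorem \ref{th:mlr}). Finally, Section \ref{sec:late} shows why the curve must be announced. If it is a noisy forecast made after bidding, as in present practice, one UTC holder can sustain an error that no amount of liquidity removes.

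Our upper bounds compare each bidder's profit with that of a single deviation. This device comes from the price of anarchy literature; see \cite{blum}, who also allow arbitrary players, \cite{roughgarden} and \cite{feldman}. The lower bound for general mechanisms is Huber's argument. The exact equilibrium error, the threshold of one third and the optimal settlement are, to our knowledge, new. The Appendix contains the proofs.

\section{The CTS Mechanism with an Announced Curve}
\label{sec:mech}

Let $Q\in\R$ be the scheduled flow. As in \cite{ndrio}, we ignore the transfer limit and take the realized spread to be affine:
$$\Pcal_\star(Q)=\beta\,(Q_\star-Q),\qquad \beta>0.$$
The efficient flow $Q_\star$ has an arbitrary distribution on $[-T,T]$. Call $e:=Q_\star-Q$ the scheduling error. The mean absolute spread, which \cite{ndrio} use to compare actual interfaces, is $\beta\,\E|e|$. The expected welfare loss is $\frac{\beta}{2}\E e^2$. We write $\|e\|_n:=(\E|e|^n)^{1/n}$.

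Before bidding, the SOs announce a decreasing bijection $\Pcal_\SO:\R\to\R$ from flows to clearing prices. Its accuracy as a forecast will play no role. An offer is a nondecreasing function from the clearing price to a quantity in $[-B,B]$, where $B$ is a common position limit and negative quantities are counterflows. Since $\Pcal_\SO$ is known, we may write the offer of participant $j$ as a nonincreasing function $x_j:\R\to[-B,B]$ of the flow. The schedule and the allocations $x_j^\star$ solve
\begin{equation}
Q=\sum_j x_j^\star,\qquad x_j(Q+)\le x_j^\star\le x_j(Q-).
\label{eq:clear}
\end{equation}
The function $z\mapsto z-\sum_jx_j(z)$ increases strictly from $-\infty$ to $\infty$, so $Q$ exists and is unique. Ties in the allocation are broken by any fixed rule. With a fee $c\ge0$ per MWh, participant $j$ earns
\begin{equation}
\pi_j=\Pcal_\star(Q)\,x_j^\star-c\,|x_j^\star|.
\label{eq:pay}
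\end{equation}

\section{Modeling Manipulation of CTS as a Game}
\label{sec:game}

There are $N$ arbitrageurs and $K$ manipulators, with total liquidities $L:=NB$ and $M:=KB$. The SOs do not know who is which. Roles may be random, in which case we number the arbitrageurs $1,\dots,N$ after the draw. Arbitrageur $i$ cares about $\pi_i$ and observes a forecast $s_i\in\R$. Given $Q_\star=q$, the forecasts are i.i.d.\ with law $\mu_q$.

\medskip\noindent\textbf{Assumption 1.} $\mu_q$ is the law of $q+\xi$, where $\xi$ has a symmetric log-concave density.
\medskip

Gaussian, Laplace, logistic and uniform errors all qualify. We assume nothing about the manipulators beyond their position limits. They may collude, hold outside positions of any size, and know $Q_\star$ and every forecast.

A \emph{rule} is a measurable function $g(s,z)\in[-1,1]$ that is nonincreasing in $z$. An arbitrageur who follows it offers $Bg(s_i,\cdot)$. The \emph{truthful rule} is $g(s,z)=1$ for $z<s$ and $g(s,z)=-1$ otherwise. An \emph{outcome} is any joint distribution of $Q_\star$, the forecasts and all offers that is consistent with the above. Let $\pi_i^g$ be the payoff of $i$ if she alone replaces her offer by $Bg(s_i,\cdot)$. An outcome has \emph{regret at most $\rho$ against $g$} if
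\begin{equation}
\sum_{i=1}^N\E\left[\pi_i^g-\pi_i\right]\le\rho L.
\label{eq:regret}
\end{equation}
It is a \emph{coarse correlated equilibrium} if no participant gains in expectation by committing to some rule whenever she is an arbitrageur. Such an outcome satisfies \eqref{eq:regret} with $\rho=0$ for every $g$. This covers all Bayes--Nash equilibria, including mixed and asymmetric ones, whatever the manipulators' payoffs.

Under Assumption 1, put $k(t):=\Pr(|\xi|\le t)$. For $\eta\in(0,1)$, let $b(\eta)$ be the solution of $k(b)=\eta$. For integers $n\ge1$, define
\begin{equation}
V_n(\eta):=\left(\max_{0\le t\le b(\eta)}\frac{t^n\,(1-k(t))}{1-\eta}\right)^{1/n},
\qquad
\lambda_n(\eta):=\min\left\{\frac{b(\eta)\,k'(b(\eta))}{n},\,1-\eta\right\}.
\label{eq:V}
\end{equation}
Both are positive and continuous in $\eta$, and $V_n(\eta)\ge b(\eta)$. Only $n=1$ is needed until Section \ref{sec:settle}.

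\begin{theorem}[Error in a finite market]
\label{th:finite}
Let Assumption 1 hold, and let $\eta$ satisfy
$$\frac{M+T}{L}+\sqrt{\frac{2\ln(2N)}{N}}\le\eta<1.$$
Every outcome with regret at most $\rho$ against the truthful rule satisfies
$$\E|e|\le V_1(\eta)+3B+\frac{12B+(c+\rho)/\beta}{\lambda_1(\eta)}.$$
\end{theorem}

The idea is as follows. When the error is $e$, the truthful rule earns about $\beta|e|k(|e|)$ per unit of liquidity. The arbitrageurs together earn at most $\beta(M+T)|e|$, since they can only carry the physical flow and take the other side of the manipulators. Low regret therefore forces, approximately,
\begin{equation}
\E\big[\,|e|\,(k(|e|)-\eta)\,\big]\le0.
\label{eq:key}
\end{equation}
The largest mean compatible with \eqref{eq:key} turns out to be $V_1(\eta)$.

A term of order $B$ is unavoidable. If $Q_\star=0$, $c=0$, $M\le L$ and the manipulators offer the constant total $-M$, then constant offers $M/(N+1)$ form a Cournot equilibrium among the arbitrageurs, with $e=M/(N+1)\approx BM/L$. Counterflow offers are also needed, since without them the manipulators can force $Q\ge M$. We have not optimized the constants, and the bound is not informative for markets with a handful of bidders.

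\section{Impact of the Manipulators' Liquidity}
\label{sec:liq}

Fix $\beta$ and the laws $\mu_q$. Call a sequence of markets \emph{thick with ratio} $\eta\in(0,1)$ if
$$B\to0,\qquad L\to\infty,\qquad T/L\to0,\qquad c\to0,\qquad M/L\to\eta.$$
The distribution of $Q_\star$ may vary along the sequence. The manipulators' share of all liquidity tends to $\varepsilon:=\eta/(1+\eta)<1/2$.

We first record what no design can achieve. By a \emph{mechanism} we mean any procedure that selects $Q$ from the participants' messages, together with a strategy for each participant that uses only her forecast and what the procedure tells her. It may be randomized, take several rounds, involve payments, and depend on the prior and on the laws $\mu_q$. Arbitrageurs follow their strategies, whether or not this is in their interest. Manipulators need not. Let $\TV$ denote total variation distance.

\begin{proposition}[after \cite{huber}]
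\label{prop:lower}
Let $N\to\infty$ and $K/N\to\eta$, and let the manipulators be a uniformly random set of $K$ participants. Let $Q_\star$ be uniform on two points $q,q'$ with $\TV(\mu_q,\mu_{q'})<\eta$. Against any sequence of mechanisms, the manipulators can ensure $\liminf\E|e|\ge|q-q'|/2$.
\end{proposition}

Under Assumption 1, $\TV(\mu_a,\mu_{-a})=k(a)$ for $a\ge0$. Hence, when $T\ge b(\eta)$, no mechanism can guarantee a limiting mean absolute error below $b(\eta)$, or a limiting welfare loss below $\frac\beta2b(\eta)^2$. If $F$ is the distribution function of $\xi$, then
$$b(\eta)=F^{-1}\!\left(\frac1{2(1-\varepsilon)}\right),$$
which is Huber's minimax bias. Our main result compares CTS with this limit.

\begin{theorem}[Exact worst case of CTS]
\label{th:exact}
Let Assumption 1 hold and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Along any thick sequence with ratio $\eta$, outcomes with vanishing regret against the truthful rule satisfy $\limsup\E|e|\le V_1(\eta)$.
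\item[(b)] For every $\delta>0$, some thick sequence with ratio $\eta$ and $T\to\infty$ has coarse correlated equilibria with $\E|e|\ge V_1(\eta)-\delta$ and $\E e^2\ge1/\delta$.
\item[(c)] $V_1(\eta)=b(\eta)$ if and only if $b(\eta)k'(b(\eta))\le1-\eta$. This holds for every error law in Assumption 1 if $\varepsilon\le1/3$. It fails for uniform errors if $\varepsilon>1/3$.
\end{enumerate}
\end{theorem}

Up to a share of one third, then, the worst equilibrium of CTS has the same guarantee as a planner who knows the error law and has the full cooperation of every arbitrageur. The SOs need not know the prior, the error law or $\varepsilon$. For Gaussian errors with standard deviation $\sigma$, the worst-case error is about $0.14\sigma$ at $\varepsilon=0.1$ and $0.67\sigma$ at $\varepsilon=1/3$, and optimality ends at $\varepsilon\approx0.354$. For errors uniform on $[-1,1]$,
$$b(\eta)=\eta,\qquad V_1(\eta)=\begin{cases}\eta,&\text{if }\eta\le1/2,\\[2pt] \dfrac1{4(1-\eta)},&\text{otherwise.}\end{cases}$$

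To see why a threshold appears, rewrite \eqref{eq:key} as $(1-\eta)\E|e|\le\E[|e|(1-k(|e|))]$. The function $t(1-k(t))$ has a single peak. While $b(\eta)$ lies to its left, the most harmful manipulation is a steady error of size $b(\eta)$. Past the peak, it is more harmful to let the arbitrageurs profit from a smaller error most of the time and occasionally cause a very large one. The examples in part (b) use correlated offers. We do not know whether Bayes--Nash equilibria can be equally bad.

\subsection{Learning from realized profits}

Condition \eqref{eq:regret} does not require play to converge. Suppose that the market is repeated $R$ times with fixed roles and sealed offers. In each round, $Q_\star\in[-T,T]$ may depend arbitrarily on the past, and forecast errors are drawn afresh. Each arbitrageur has a menu of $J\ge2$ rules that includes the truthful one. She chooses among them with the bandit algorithm Exp3, which uses only her own realized payoffs.

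\begin{proposition}
\label{prop:learn}
Let Assumption 1 hold and let $\eta$ be as in Theorem \ref{th:finite}. Whatever the manipulators do, the average of $\E|e|$ over the $R$ rounds obeys the bound of Theorem \ref{th:finite} with
$$\rho=(4\beta L+c)\sqrt{2J\ln J/R}.$$
\end{proposition}

Any algorithm with an adversarial regret bound gives a similar statement. The upper confidence bound algorithm simulated by \cite{ndrio} has no such bound and is not covered.

\section{Settlement Rules with Minimax Welfare}
\label{sec:settle}

Theorem \ref{th:exact} exposes two weaknesses of CTS: it can be suboptimal beyond one third, and its worst-case welfare loss is unbounded. Both arise because a linear payment gives too little reward for correcting rare large errors. We therefore keep the offers and the clearing rule \eqref{eq:clear}, and change only the payments.

Fix an integer $n\ge1$ and any reference price $p_0>0$. The \emph{settlement of order $n$} pays
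\begin{equation}
\pi_j=S\,x_j^\star+\frac{Q\,(\Pcal_\star(Q)-S)}{N+K}-c\,|x_j^\star|,
\qquad S:=\Pcal_\star(Q)\left|\frac{\Pcal_\star(Q)}{p_0}\right|^{n-1}.
\label{eq:power}
\end{equation}
We call the middle term the rebate. Order one is \eqref{eq:pay}. For every $n$, payments before fees add up to $Q\Pcal_\star(Q)$ in every realization, so the SOs remain as financially neutral as under CTS.

\begin{theorem}[Optimal settlement]
\label{th:power}
Let Assumption 1 hold, let $\eta\in(0,1)$, and use the settlement of order $n$.
\begin{enumerate}
\item[(a)] Along any thick sequence with ratio $\eta$, outcomes with vanishing regret against the truthful rule satisfy $\limsup\|e\|_n\le V_n(\eta)$.
\item[(b)] For every $\delta>0$, some thick sequence with ratio $\eta$ and $T\to\infty$ has coarse correlated equilibria with $\|e\|_n\ge V_n(\eta)-\delta$.
\item[(c)] $V_n(\eta)=b(\eta)$ if and only if $b(\eta)k'(b(\eta))\le n(1-\eta)$. This holds for every error law in Assumption 1 if $\varepsilon\le n/(2n+1)$. Otherwise it fails for uniform errors.
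\end{enumerate}
In particular, if $n\ge\max\{2,\varepsilon/(1-2\varepsilon)\}$, the outcomes in (a) have limiting mean absolute spread at most $\beta b(\eta)$ and limiting welfare loss at most $\frac\beta2b(\eta)^2$. When $T\ge b(\eta)$, no mechanism guarantees less of either.
\end{theorem}

Settling at the signed square of the spread is thus minimax optimal for welfare, simultaneously for all error laws in Assumption 1 and all shares up to $2/5$. One caveat is that the rebate can be negative, and a registered participant cannot avoid it by offering zero.

\subsection{Forecasts with monotone likelihood ratios}

Forecast errors may be skewed, or may grow with the flow. In place of Assumption 1, fix $T$ and suppose that the laws $\mu_q$, $q\in[-T,T]$, have densities with nondecreasing likelihood ratios: for $q'>q$, the ratio $d\mu_{q'}/d\mu_q$ is nondecreasing in $s$. Define the modulus of continuity
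$$w(\gamma):=\sup\{|q-q'|:\ q,q'\in[-T,T],\ \TV(\mu_q,\mu_{q'})<\gamma\}.$$
By Proposition \ref{prop:lower}, no mechanism can guarantee a limiting error below $w(\eta)/2$.

\begin{theorem}
\label{th:mlr}
For such forecasts, use the settlement of order $n\ge1$. Along any thick sequence with ratio $\eta$, coarse correlated equilibria satisfy
$$\limsup\|e\|_n\le\left(\frac{\gamma}{\gamma-\eta}\right)^{1/n}w(\gamma)\qquad\text{for every }\gamma\in(\eta,1].$$
\end{theorem}

For $n=1$ and $\eta\le1/2$, the error is at most $2w(2\eta)$. This is four times the lower bound for a mechanism that faces twice as many manipulators. If $w$ is positive and continuous at $\eta$, large $n$ brings the guarantee arbitrarily close to twice the lower bound at $\eta$ itself.

\section{Impact of Late Forecasts \& Transaction Fees}
\label{sec:late}

Return to the payoffs \eqref{eq:pay}. In practice, the SOs compute their curve after offers are due. Suppose that it is
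$$\Pcal_\SO(Q)=\beta_\SO\,(Q_\star+\chi-Q),$$
where $\beta_\SO>0$ is fixed and $\chi$ is a symmetric random variable. TO would have absolute error $|\chi|$. Offers are still nondecreasing functions of the clearing price, but bidders can no longer translate prices into flows.

Let one manipulator control the liquidity $M$. In the model of \cite{ndrio}, a UTC portfolio adds a multiple of $\Pcal_\star(Q)$ to her payoff, up to terms that do not depend on $Q$. Let this multiple be $\varsigma f$, where $f>M$ and $\varsigma=\pm1$ is a fair sign that only she observes. If she is allocated $m$, she earns $(m+\varsigma f)\Pcal_\star(Q)$.

\begin{proposition}
\label{prop:late}
Let $c=0$. Suppose that $\varsigma$ and $\chi$ are independent of each other, and jointly independent of $Q_\star$ and the arbitrageurs' offers. If the manipulator plays a best response, then for all $N$ and $B$,
$$\E|e|\ge\frac12\cdot\frac{f-M}{f+M}\cdot\E\min\{M,|\chi|\}.$$
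\end{proposition}

The bound holds even if the arbitrageurs know $Q_\star$ and cooperate. They cannot tell whether the clearing price has moved because of the manipulator or because of the SOs. With a large UTC position and $M$ large relative to $\chi$, about half of the error of TO therefore persists as $M/L\to0$. With an announced curve, Theorem \ref{th:finite} shows that the error vanishes in an otherwise thick market with $M/L\to0$.

Fees also matter more when information is dispersed. For small $\eta$, both $V_1(\eta)$ and $\lambda_1(\eta)$ are of order $\eta$. When the other terms in Theorem \ref{th:finite} are negligible, choosing $\eta$ of order $\sqrt c$ bounds the spread by $O(\sqrt c)$. The square root cannot be improved. Take $M=0$, Laplace errors of scale $\sigma$, and $Q_\star$ uniform on $\{-a,a\}$ with $a=\sqrt{c\sigma/\beta}$. Then $|\E[Q_\star\mid s_i]|\le a\tanh(a/\sigma)\le c/\beta$, so zero offers form a Bayes--Nash equilibrium for all $N$ and $B$. Its absolute spread is $\sqrt{\beta\sigma c}$, which far exceeds a small fee.

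\appendix

\section{Proof of Theorem \ref{th:finite}}

We prove two lemmas for the settlement of any order $n$, and then set $n=1$. Choose the unit of flow so that $p_0=\beta$. Then $S=\beta\phi(e)$, where $\phi(v):=\sgn(v)|v|^n$. We call $\beta x_j^\star\phi(e)$ the trading revenue of $j$. Put
$$D:=n\,(|e|+2B)^{n-1},$$
which bounds $\phi'$ on $\{v:|v|\le|e|+2B\}$.

\medskip\noindent\underline{Effect of one deviation.} Let arbitrageur $i$ switch to a rule $g$. Denote her new allocation by $y$, the new schedule by $Q'$, and the new error by $e'$. If $Q'>Q$, no other allocation rises, by \eqref{eq:clear}, and so $Q'-Q\le y-x_i^\star$. The case $Q'<Q$ is symmetric. Hence
\begin{equation}
|Q'-Q|\le2B.
\label{eq:move}
\end{equation}
By \eqref{eq:clear} and the monotonicity of $g$,
\begin{equation}
y\ge Bg(s_i,z)\ \text{ for all } z>Q',\qquad y\le Bg(s_i,z)\ \text{ for all } z<Q'.
\label{eq:sandwich}
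\end{equation}
Her rebate is $\beta B\,\Pi(Q)/(L+M)$, where $\Pi(z):=z\,(v-\phi(v))$ with $v=Q_\star-z$. Suppose that $T\le L$. For $z$ between $Q$ and $Q'$, we have $|z|\le L+M$, $|v|\le2(L+M)$ and $|v|\le|e|+2B$. Thus
$$|\Pi'(z)|\le|v|(1+|v|^{n-1})+|z|(1+D)\le3(L+M)(1+D).$$
Together with \eqref{eq:move}, this gives
\begin{equation}
|\text{change in her rebate}|\le6\beta B^2(1+D).
\label{eq:rebate}
\end{equation}
For $n=1$, the rebate is identically zero.

\medskip\noindent\underline{The regret inequality.} A \emph{threshold rule} has $g(s,z)=1$ if $s>\tau(z)$ and $g(s,z)=-1$ otherwise, for a nondecreasing $\tau:\R\to[-\infty,\infty]$. Write $G_q(z):=\int g(s,z)\,\mu_q(ds)$. A nondecreasing function $\kappa:[0,\infty)\to[0,1]$ is an \emph{edge} of $g$ if
$$\sgn(q-z)\,G_q(z)\ge\kappa(|q-z|)\qquad\text{for all }q\in[-T,T]\text{ and }z\ne q.$$
Under Assumption 1, the truthful rule has edge $k$, by the symmetry of $\xi$. The next lemma does not use Assumption 1.

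\begin{lemma}
\label{lem:regret}
Let $\delta_N:=\sqrt{2n\ln(2N)/N}$ and $(M+T)/L+\delta_N\le\eta<1$. Suppose that an outcome has regret at most $\rho$ against a threshold rule with edge $\kappa$. Then $u:=(|e|-3B)_+$ satisfies
$$\E\big[u^n(\kappa(u)-\eta)\big]\le\Delta:=\frac{c+\rho}\beta+\begin{cases}12B,&\text{if }n=1,\\ B(6+14\,\E D)+4B^n,&\text{if }n\ge2.\end{cases}$$
\end{lemma}

\noindent\emph{Proof.} Let $\varsigma:=\sgn(e)$ and $z:=Q_\star-\varsigma u$. Let $i$ deviate to the given rule $g$, obtaining allocation $y_i$ and error $e_i'$. If $u>0$, then $z=Q+3\varsigma B$, so \eqref{eq:move} and \eqref{eq:sandwich} give $\varsigma y_i\ge\varsigma Bg(s_i,z)$. In all cases $|e_i'-\varsigma u|\le5B$, and both $|e_i'|$ and $u$ are at most $|e|+2B$. Therefore
$$y_i\phi(e_i')\ge\varsigma y_iu^n-5B^2D\ge B\varsigma u^ng(s_i,z)-5B^2D.$$
Define $\zeta:=\sup_{z'}\big|\frac1N\sum_ig(s_i,z')-G_{Q_\star}(z')\big|\le2$. The point $z$ does not depend on $i$, so summing gives
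\begin{equation}
\sum_{i=1}^Ny_i\phi(e_i')\ge L\big[u^n(\kappa(u)-\zeta)-5BD\big].
\label{eq:dev}
\end{equation}
Now let $m\in[-M,M]$ be the manipulators' total allocation in the actual outcome. Since $e\phi(e)\ge0$ and $M+T\le L$,
\begin{equation}
\sum_{i=1}^Nx_i^\star\phi(e)=(Q_\star-m-e)\,\phi(e)\le(M+T)|e|^n\le(M+T)u^n+3LBD.
\label{eq:actual}
\end{equation}
A deviation raises a bidder's fee by at most $cB$. Insert this fact, \eqref{eq:rebate}, \eqref{eq:dev} and \eqref{eq:actual} into \eqref{eq:regret}, and divide by $\beta L$:
\begin{equation}
\E\left[u^n\left(\kappa(u)-\zeta-\frac{M+T}L\right)\right]\le\frac{c+\rho}\beta+8B\,\E D+6B(1+\E D)\,\mathbf 1_{\{n\ge2\}}.
\label{eq:almost}
\end{equation}
It remains to bound $\E[u^n\zeta]$. The empirical distribution function of $N$ i.i.d.\ variables differs somewhere from the true one by more than $x$ with probability at most $2\exp(-2Nx^2)$ (\cite{massart}). Given $Q_\star$, the variable $\zeta$ is at most twice the largest such difference for the forecasts. Hence $\Pr(\zeta>\delta_N)\le2(2N)^{-n}$. Also, $u\le T+L+M\le2NB$. It follows that
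$$\E[u^n\zeta]\le\delta_N\E u^n+2(2NB)^n\cdot2(2N)^{-n}=\delta_N\E u^n+4B^n.$$
Substitute this into \eqref{eq:almost}, and note that $D=1$ when $n=1$. \hfill$\square$

\medskip\noindent\underline{From the regret inequality to a moment bound.}

\begin{lemma}
\label{lem:tangent}
Let Assumption 1 hold, let $\eta\in(0,1)$, and write $b=b(\eta)$. Then $V_n(\eta)=b$ if and only if $bk'(b)\le n(1-\eta)$. Moreover,
\begin{equation}
t^n(k(t)-\eta)\ge\lambda_n(\eta)\,\big(t^n-V_n(\eta)^n\big)\qquad\text{for all }t\ge0.
\label{eq:tangent}
\end{equation}
\end{lemma}

\noindent\emph{Proof.} The density $k'$ of $|\xi|$ is log-concave and nonincreasing. Like every log-concave density, it decays at least exponentially and has a nondecreasing hazard rate $H:=k'/(1-k)$. Let $r(t):=t^n(1-k(t))$. In the interior of the support,
$$r'(t)=t^{n-1}(1-k(t))\,(n-tH(t)),$$
and $tH(t)$ is continuous and strictly increasing. So $r$ increases strictly up to a single peak and then decreases strictly until the support ends. Since $r(b)=(1-\eta)b^n$, we have $V_n(\eta)=b$ exactly when $bH(b)\le n$. This is the first claim.

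Suppose that $bk'(b)>n(1-\eta)$. Then $\lambda_n(\eta)=1-\eta$, and the peak lies to the left of $b$. Hence $r\le(1-\eta)V_n(\eta)^n$ everywhere. As $t^n(k(t)-\eta)=(1-\eta)t^n-r(t)$, we obtain \eqref{eq:tangent}.

Suppose instead that $bk'(b)\le n(1-\eta)$, so that $\lambda:=\lambda_n(\eta)=bk'(b)/n$ and $V_n(\eta)=b$. It suffices to show that
$$\psi(t):=k(t)-\eta-\lambda\big(1-(b/t)^n\big)\ge0\qquad\text{for }t>0.$$
We have $\psi(b)=0$ and $\psi(\infty)=1-\eta-\lambda\ge0$. Furthermore, almost everywhere,
$$t^{n+1}\psi'(t)=h(t)-h(b),\qquad h(t):=t^{n+1}k'(t).$$
The function $h$ is log-concave, so its superlevel sets are intervals. It tends to zero at infinity, and $h(b)>0$. If $h\le h(b)$ on all of $(b,\infty)$, we would get $\psi(\infty)<0$. So $h(t_1)>h(b)$ for some $t_1>b$, which forces $h\le h(b)$ on $(0,b)$. Thus $\psi$ is nonincreasing on $(0,b]$, and is nonnegative there. On $[b,\infty)$, the set $\{h\ge h(b)\}$ is an interval that starts at $b$. There $\psi$ first rises from zero and then falls to its nonnegative limit. \hfill$\square$

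\medskip
To prove Theorem \ref{th:finite}, apply both lemmas with $n=1$ and $\kappa=k$. They give $\lambda_1(\eta)(\E u-V_1(\eta))\le12B+(c+\rho)/\beta$. Finally, $|e|\le u+3B$. \hfill$\square$

\section{Proof of Proposition \ref{prop:lower}}

Let $v:=\TV(\mu_q,\mu_{q'})$ and $\alpha:=v/(1+v)<\eta/(1+\eta)$. The measure $\nu:=(\mu_q\vee\mu_{q'})/(1+v)$ is a probability measure that dominates both $(1-\alpha)\mu_q$ and $(1-\alpha)\mu_{q'}$. So there are probability measures $\nu_q,\nu_{q'}$ with
$$\nu=(1-\alpha)\mu_q+\alpha\nu_q=(1-\alpha)\mu_{q'}+\alpha\nu_{q'}.$$
The manipulators draw $Z\sim\mathrm{Binomial}(N+K,\alpha)$ and select $\min\{Z,K\}$ of their number uniformly at random. Those selected draw fictitious forecasts independently from $\nu_{Q_\star}$, and the rest draw them from $\mu_{Q_\star}$. Each then acts as an arbitrageur would with that forecast.

Given $Z\le K$ and the value of $Z$, the selected set is uniform among all $Z$-subsets of the participants. In either state, the $N+K$ forecasts in use can therefore be coupled with an i.i.d.\ sample from $\nu$ so that they agree unless $Z>K$. By the law of large numbers, $\Pr(Z>K)\to0$. Hence the laws of $Q$ in the two states are at total variation distance $o(1)$. Integrating $|Q-q|+|Q-q'|\ge|q-q'|$ against their common part gives $\E|e|\ge(1-o(1))|q-q'|/2$. \hfill$\square$

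\section{Proof of Theorems \ref{th:exact} and \ref{th:power}}

\noindent\underline{Part (a).} Fix $\eta'\in(\eta,1)$. Along a thick sequence $N\to\infty$, so Lemma \ref{lem:regret} eventually applies with $\eta'$. For $B\le1$, we have $D\le n(u+5)^{n-1}\le C_n(1+u^n)$, where $C_n$ depends only on $n$. Consequently,
\begin{equation}
\Delta\le o(1)\cdot(1+\E u^n).
\label{eq:small}
\end{equation}
In each market, $u$ is bounded. Lemmas \ref{lem:regret} and \ref{lem:tangent} thus give
$$(\lambda_n(\eta')-o(1))\,\E u^n\le\lambda_n(\eta')V_n(\eta')^n+o(1).$$
Since $\|e\|_n\le\|u\|_n+3B$, we get $\limsup\|e\|_n\le V_n(\eta')$. Let $\eta'\downarrow\eta$.

\medskip\noindent\underline{Part (b).} Let $t$ be any random variable with values in a bounded interval $[0,\bar t\,]$ and with
\begin{equation}
\E[t^nk(t)]<\eta\,\E t^n.
\label{eq:strict}
\end{equation}
We construct equilibria in which $|e|$ has the law of $t$. For large integers $\ell$, take $B=1/\ell$, $N=\ell^3$, $K=\lfloor\eta N\rfloor$, $T=\ell$ and $c=0$. This sequence is thick with ratio $\eta$. Put $\eta_\ell:=(M-T-\bar t\,)/L$, which tends to $\eta$.

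Let $Q_\star$ be uniform on $[-T,T]$ and let $\varsigma$ be a fair sign. Take $Q_\star$, $\varsigma$, $t$ and the forecast errors to be independent. Every arbitrageur offers the constant $\varsigma\eta_\ell B$. The manipulators offer equal constants with total $Q_\star-\varsigma t-\varsigma\eta_\ell L$, which lies in $[-M,M]$. Then $e=\varsigma t$, and each arbitrageur has expected trading revenue $\beta B\eta_\ell\,\E t^n$.

Let $i$ deviate to an arbitrary rule $g$. Put $a:=t+3B$ and $z:=Q_\star-\varsigma a=Q-3\varsigma B$. By \eqref{eq:move} and \eqref{eq:sandwich}, $\varsigma y\le\varsigma Bg(s_i,z)$. Hence
$$y\phi(e')\le\varsigma yt^n+2B^2D\le B\varsigma t^ng(s_i,z)+2B^2D.$$
Here $s_i=z+\varsigma a+\xi_i$, where $\xi_i$ is her forecast error. Given $(\varsigma,t)$, the law of $z$ is within total variation distance $(\bar t+3B)/(2T)$ of the uniform law on $[-T,T]$. At the cost of an error $O(1/T)$ in $\E[\varsigma t^ng(s_i,z)]$, we may therefore treat $z$ as independent of $(\varsigma,t,\xi_i)$. For fixed $z$ and $t$, averaging over $\varsigma$ and $\xi_i$ then gives
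$$\tfrac12\E g(z+a+\xi_i,z)-\tfrac12\E g(z-a+\xi_i,z)\le\TV(\mu_a,\mu_{-a})=k(a).$$
The variable $D$ is bounded uniformly in $\ell$, and $k$ is uniformly continuous. So her expected trading revenue is at most $\beta B(\E[t^nk(t)]+o(1))$, uniformly in $g$. By \eqref{eq:rebate}, her rebate changes by $\beta B\cdot o(1)$. By \eqref{eq:strict}, no deviation is profitable once $\ell$ is large. The outcome is then a coarse correlated equilibrium.

It remains to choose $t$. Recall that $r(t)=t^n(1-k(t))$, so \eqref{eq:strict} says $(1-\eta)\E t^n<\E r(t)$. Take $t_0\in(0,b(\eta))$ and
$$0<A<\frac{r(t_0)}{1-\eta}-t_0^n.$$
The right-hand side is positive because $k(t_0)<\eta$. Let $t=(A/\alpha)^{1/n}$ with probability $\alpha$, and $t=t_0$ otherwise. As $\alpha\to0$, we have $\E t^n\to t_0^n+A$, while $\E r(t)\ge(1-\alpha)r(t_0)$. Thus \eqref{eq:strict} holds for small $\alpha$. By \eqref{eq:V}, $t_0^n+A$ can be made arbitrarily close to $V_n(\eta)^n$. For $n=1$, we also have $\E t^2\ge A^2/\alpha\to\infty$.

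\medskip\noindent\underline{Part (c).} The equivalence is part of Lemma \ref{lem:tangent}. Since $k'$ is nonincreasing, $bk'(b)\le k(b)=\eta$, with equality for uniform errors. The condition $\eta\le n(1-\eta)$ is equivalent to $\varepsilon\le n/(2n+1)$, and also to $n\ge\varepsilon/(1-2\varepsilon)$.

The final assertions of Theorem \ref{th:power} follow from parts (a) and (c), Proposition \ref{prop:lower}, and $\|e\|_1\le\|e\|_2\le\|e\|_n$ for $n\ge2$. \hfill$\square$

\section{Proof of Proposition \ref{prop:learn}}

With $J$ actions and rewards in $[0,1]$ that may depend on past play, suitably tuned Exp3 has expected regret at most $\sqrt{2RJ\ln J}$ against each fixed action \citep[Theorem 3.1]{bubeck}. Since offers are sealed, an arbitrageur's random choice in a round is independent, given the past, of that round's rewards for her $J$ rules. Since $|e|\le2L$ under any offers, these rewards lie in an interval of length $B(4\beta L+c)$.

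Now draw a round uniformly at random. Its efficient flow, forecasts and offers form an outcome that satisfies Assumption 1. Summing the regret bounds over the arbitrageurs gives \eqref{eq:regret} for the truthful rule with the stated $\rho$. Apply Theorem \ref{th:finite}. \hfill$\square$

\section{Proof of Theorem \ref{th:mlr}}

For $z\in[-T,T]$, let $\tau(z)$ be the smallest median of $\mu_z$. Put $\tau=-\infty$ to the left of this interval and $\tau=\infty$ to its right. Monotone likelihood ratios imply stochastic dominance, so $\tau$ is nondecreasing and defines a threshold rule.

Let $-T\le z<q\le T$. By the Neyman--Pearson lemma, the event $\{s>\tau(z)\}$ is a most powerful test of level $1/2$ for $\mu_z$ against $\mu_q$. For any measurable set $A$, the randomized test $\frac12(1+\mathbf 1_A-\mu_z(A))$ also has level $1/2$. Comparing their powers gives
$$G_q(z)=2\mu_q(s>\tau(z))-1\ge\mu_q(A)-\mu_z(A).$$
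Hence $G_q(z)\ge\TV(\mu_q,\mu_z)$. For $-T\le q<z\le T$, the test $\{s\le\tau(z)\}$ gives $-G_q(z)\ge\TV(\mu_q,\mu_z)$ in the same way. For $|z|>T$, we have $\sgn(q-z)G_q(z)=1$. The rule therefore has edge $\kappa(t)=\gamma\mathbf 1_{\{t>w(\gamma)\}}$, and $u^n\kappa(u)\ge\gamma(u^n-w(\gamma)^n)$.

For $\eta'\in(\eta,\gamma)$, Lemma \ref{lem:regret} and \eqref{eq:small} now give
$$(\gamma-\eta'-o(1))\,\E u^n\le\gamma\,w(\gamma)^n+o(1).$$
Take the upper limit, use $\|e\|_n\le\|u\|_n+3B$, and let $\eta'\downarrow\eta$. \hfill$\square$

\section{Proof of Proposition \ref{prop:late}}

Let $e'$ be the error when the manipulator switches to the constant offer $-\varsigma M$. The offers $-M$ and $M$ yield the lowest and highest schedules that she can induce, so $\varsigma(e'-e)=|e'-e|$. Since the switch is not profitable,
$$\E[(m+\varsigma f)e]\ge\E[\varsigma(f-M)e'].$$
Rearranging and using $|m|\le M$, we get
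$$f\,(\E|e'|-\E|e|)\le f\,\E|e'-e|\le M\,(\E|e|+\E|e'|).$$
Thus $\E|e|\ge\frac{f-M}{f+M}\E|e'|$.

To bound $\E|e'|$, condition on $Q_\star$, the arbitrageurs' offers and $|\chi|=a>0$. Let $Q_+$ be the schedule when she offers $M$ and $\chi=a$. Let $Q_-$ be the schedule when she offers $-M$ and $\chi=-a$. If $Q_+-Q_-<2a$, the clearing price is strictly higher in the first case. The arbitrageurs then supply at least as much in that case, so $Q_+-M\ge Q_-+M$. Either way,
$$|Q_\star-Q_+|+|Q_\star-Q_-|\ge Q_+-Q_-\ge2\min\{a,M\}.$$
Each of the two cases has conditional probability $1/4$. Hence $\E|e'|\ge\frac12\E\min\{M,|\chi|\}$. \hfill$\square$

\end{document}
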